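\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf One Flat Minimum Makes Zeroth-Order\\ Convex Optimization Dimension-Free}
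\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods work on models with billions of parameters, although their worst-case query complexity grows with the dimension. The usual explanation assumes a smooth loss whose Hessian has small trace wherever the algorithm goes. We show that, for convex functions, a single flat minimizer is enough. Suppose that a minimizer lies within distance $R$ of the initialization and that a Gaussian perturbation of scale $\lambda$ raises its expected loss by at most $\epsilon$. Then a two-sample evolution strategy finds an $\epsilon$-minimizer from $O(k^2(1+\sigma^2/\epsilon^2))$ function values with noise level $\sigma$, where $k=R^2/\lambda^2$. The bound involves no dimension, Lipschitz constant, smoothness constant or initial gap. It is minimax optimal up to a constant when $\sigma\ge\epsilon$, and up to a factor $\log^2k$ at every noise level. We also prove a converse for each individual Lipschitz convex function: if a method that is ignorant of the coordinate system makes progress in a dimension-free number of queries, then the minimizer is flat.
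\end{abstract}

\section{Introduction}

Methods that use only loss values can fine-tune large language models \cite{malladi} and train reinforcement learning policies \cite{salimans}. In fine-tuning, the number of evaluations is often far below the number of parameters $d$. Worst-case theory does not predict this. Convex optimization needs $\Omega(d)$ queries with two-point feedback \cite{duchi}, and $\Omega(d^2)$ when every value carries independent noise \cite{shamir}.

The standard explanation replaces $d$ by the trace of the Hessian \cite{yue,malladi,dpzero,tracenorm}. These results require a Lipschitz gradient, together with a trace bound that holds everywhere or along the whole trajectory. Flatness, however, is usually observed and studied as a property of \emph{solutions} \cite{hochreiter,neyshabur}. This leaves the following problem.

\begin{quote}
Which convex functions can be minimized from a dimension-free number of function values? Is flatness of one minimizer enough, and if so, what is the optimal query complexity?
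\end{quote}

To make the question precise, let $f:\R^d\to\R$ be convex with a minimizer $x^*$, and define
\begin{equation}\label{eq:sharp}
f_\lambda(x):=\E_{u\sim\cN(0,I_d)}[f(x+\lambda u)],\qquad S(\lambda):=f_\lambda(x^*)-f(x^*).
\end{equation}
The quantity $S(\lambda)$ is the expected sharpness of $x^*$ \cite{neyshabur}. For a quadratic it equals $(\lambda^2/2)\tr\nabla^2f(x^*)$, and it remains meaningful without derivatives.

Our starting point is an idea of Zhang, Li, Thekumparampil, Oh, Muehlebach and He \cite{source}. Classical analyses bound the smoothing bias $f_\lambda-f$ uniformly and count it as an error. They keep it in the objective, so that it is charged only at a comparator of their choice, and conclude that the two-point method selects flat minima. Their complexity still depends polynomially on $d$, because the variance of the update is counted as an error. We treat the variance in the way they treat the bias. Almost all of the noise in an update is an isotropic Gaussian, and we move that part into the comparator, where it becomes additional smoothing. Both bias and variance are then paid for by the single number $S(\lambda)$.

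Suppose that $\norm{x^*}\le R$ and $S(\lambda)\le\epsilon$, and let $k=R^2/\lambda^2$. We prove the following.

$\bullet$ \textbf{One flat minimizer is sufficient.} Algorithm~\ref{algo} finds an $\epsilon$-minimizer from $O(k^2(1+\sigma^2/\epsilon^2))$ values with noise level $\sigma$ (Corollary~\ref{cor:main}). Convexity is the only other assumption on $f$. The algorithm also works with Bradley--Terry preferences in place of values.

$\bullet$ \textbf{The rate is optimal.} Every randomized algorithm needs $\Omega(k^2(\sigma^2/\epsilon^2+1/\log^2k))$ queries (Theorem~\ref{thm:lower}). For $\sigma\ge\epsilon$ the minimax complexity is therefore $\Theta(k^2\sigma^2/\epsilon^2)$. In this regime, assuming smoothness and a global trace bound does not lower it.

$\bullet$ \textbf{Flatness is necessary.} If any algorithm makes progress in few exact queries on a randomly rotated copy of a Lipschitz convex function, then the minimizer of that function is flat (Theorem~\ref{thm:converse}). This gives a necessary and sufficient condition for dimension-free optimization over rotation-invariant families (Corollary~\ref{cor:iff}).

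To our knowledge, the minimax rate for noisy convex optimization was not previously known even under a global trace bound.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $f^*=\inf f$, and $z_+=\max\{z,0\}$. An $\epsilon$-minimizer is a point with $f(x)\le f^*+\epsilon$. The initialization is the origin, and $u,u'$ denote independent standard Gaussian vectors. Logarithms are natural, and $c,C$ are positive universal constants whose values may change. Algorithms may be randomized and adaptive, and may query any point of $\R^d$.

\subsection{Related Works}

\textbf{Dimension Dependence of Zeroth-Order Optimization.}
Smoothing-based gradient estimators are analyzed in \cite{flaxman,nesterov}. Rates governed by the Hessian spectrum appear in \cite{yue,malladi,dpzero}. The recent work \cite{tracenorm} needs only a pointwise bound on the trace norm of the Hessian and allows noisy values. It proves convergence to stationary points, and linear convergence under the PL condition. Lower bounds for nonconvex problems with a trace budget are given in \cite{peng}. All of these control curvature away from the solution. The rates of \cite{hessdep} depend on the Hessian at the minimizer, but assume strong convexity and a Lipschitz Hessian. Sparsity in a known basis is another way to reduce the dependence on $d$ \cite{wang}.

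Random subspaces of low dimension often contain good solutions \cite{li}, which Larsen et al.\ \cite{larsen} explain through Gordon's theorem. One could thus restrict $f$ to a subspace of dimension $O(k)$ and apply a general convex method there. With exact values this would cost $k^2$ times logarithms of the range and accuracy \cite{lsv}. With noise it would inherit the cubic dimension dependence of general methods such as \cite{lg}. Our algorithm attains $k^2$ in both cases, with no logarithms.

\textbf{Comparisons and Evolution Strategies.}
Algorithm~\ref{algo} is a $(1,2)$ evolution strategy with rescaled mutations \cite{beyer}, and it resembles dueling bandit gradient descent \cite{dbgd}. The comparison complexities in \cite{saha,richtarik} concern smooth functions and grow with $d$. Golovin et al.\ \cite{golovin} exploit a low latent dimension. Our moving comparator is related to perturbed iterate analysis \cite{mania} and to the view of SGD noise as a convolution of the loss \cite{kleinberg}.

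\textbf{Lower Bounds.}
The noisy part of Theorem~\ref{thm:lower} adapts a construction of Shamir \cite{shamir}. Near-quadratic lower bounds for exact values on a Euclidean ball are due to Kerger \cite{kerger} for deterministic algorithms and to Zhang et al.\ \cite{exactlb} for randomized ones. The exact part of Theorem~\ref{thm:lower} uses the latter's idea of tracking posterior means for a maximum of random linear forms. We give complete proofs, because we need unconstrained instances with flat minimizers.

\begin{algorithm}[t]
\caption{Two-Sample Evolution Strategy}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Number of iterations $T$ and radius $r>0$. Set $x_0=0$ and $\eta=r/\sqrt T$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw $u_t,u_t'\sim\cN(0,I_d)$ independently, and compare $x_t+ru_t$ with $x_t+ru_t'$.
\STATE Let $v_t\in\{u_t,u_t'\}$ be the direction of the preferred point.
\STATE Set $x_{t+1}\gets x_t+\eta v_t$.
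\ENDFOR
\ENSURE $x_J$, where $J$ is uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Warm-up: Sharpness as a Substitute for Dimension}\label{sec:warm}

By Jensen's inequality, $f_\lambda(x)$ is nondecreasing in $\lambda$. Convexity along the segment from $x^*$ to $x^*+\lambda u$ gives
\begin{equation}\label{eq:scale}
S(\theta\lambda)\le\theta\,S(\lambda),\qquad 0<\theta\le1.
\end{equation}
For $f(x)=\epsilon\norm{x-x^*}^2/R^2$, the condition $S(\lambda)\le\epsilon$ holds up to $\lambda=R/\sqrt d$, and then $k=d$. If the square is taken over only $n$ directions, then $k=n$. So $k$ plays the role of a dimension. It can be small even when $f$ depends on every direction and is very steep.

\begin{example}\label{ex:glm}
Let $f(x)=\frac1N\sum_{i=1}^N\ell_i(\ip{a_i}{x})$, where $\norm{a_i}\le1$ and each $\ell_i\in C^3$ satisfies $|\ell_i'''|\le\ell_i''$. Assume that $f$ has a minimizer $x^*$. This covers logistic regression, and Poisson regression with $\ell_i(z)=e^z-b_iz$.
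\end{example}

In Poisson regression, the gradient and the trace of the Hessian are unbounded, and they can be exponential in $R$ already on the ball of radius $R$. The expected sharpness depends only on the curvature at $x^*$. The proof is in Appendix~\ref{app:warm}.

\begin{proposition}\label{prop:glm}
In Example~\ref{ex:glm}, $S(\lambda)\le\lambda^2\tr\nabla^2f(x^*)$ for all $\lambda\le1$. Hence one can take $k=\max\{1,\;R^2,\;R^2\tr\nabla^2f(x^*)/\epsilon\}$.
\end{proposition}

Nonsmooth functions can be flat too. If $f(x)=\max_{i\le N}\ell_i(\ip{a_i}{x})$ with $1$-Lipschitz convex $\ell_i$ and $\norm{a_i}\le1$, then $S(\lambda)\le\lambda\,\E\max_i|\ip{a_i}{u}|\le\lambda\sqrt{2\log(2N)}$.

In general, flatness must be measured at a positive scale. For an unknown unit vector $x^*$, the function $(\norm{x-x^*}-1/2)_+$ has zero Hessian near $x^*$. Yet $S(\lambda)\ge\lambda\E\norm u-1/2$, and Theorem~\ref{thm:converse} will show that minimizing it takes $\Omega(d)$ queries.

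\section{Complexity of Optimization with a Flat Minimum}\label{sec:upper}

\begin{definition}[Flat Class]
For $0<\lambda\le R$ and $\epsilon>0$, let $\cF_d(R,\lambda,\epsilon)$ be the set of convex functions $f:\R^d\to\R$ that have a minimizer $x^*$ with $\norm{x^*}\le R$ and $S(\lambda)\le\epsilon$. Its \emph{flatness dimension} is $k=R^2/\lambda^2$.
\end{definition}

\begin{definition}[Minimax Complexity]
Let each query return $f(x)$ plus independent $\cN(0,\sigma^2)$ noise, where $\sigma\ge0$. Then $T^*$ is the least number of queries with which some algorithm, given $d,R,\lambda,\epsilon,\sigma$, returns an $\epsilon$-minimizer with probability at least $2/3$ for every $f\in\cF_d(R,\lambda,\epsilon)$.
\end{definition}

Algorithm~\ref{algo} uses one noisy bit per iteration. We first describe that bit, and then obtain it from function values.

\begin{assumption}[Comparisons at Scale $\nu$]\label{asp}
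Given two points $y,y'$, and conditionally on the past, the oracle prefers $y$ with probability $\Psi((f(y')-f(y))/\nu)$. Here $\Psi$ is the distribution function of an even density $\psi$, with $\psi\le1/4$ on $\R$ and $\psi\ge1/8$ on $[-1,1]$.
\end{assumption}

The Bradley--Terry model $\Psi(z)=1/(1+e^{-z})$ satisfies this assumption.

\begin{lemma}\label{lm:sim}
Suppose that a query returns $f(x)+\zeta$, and let $\nu\ge8\sigma$ be positive. A comparison at scale $\nu$ can be simulated exactly
\begin{itemize}
\item[(a)] with two queries, if the noise variables are i.i.d., independent of the query points, and have variance at most $\sigma^2$;
\item[(b)] with fewer than eight queries in expectation, if $|\zeta|\le\sigma$ and $\zeta$ has mean zero given the past and the query point.
\end{itemize}
\end{lemma}

Part (b) allows the law of the noise to depend on the query, as it does for losses evaluated on fresh mini-batches.

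\subsection{Convergence Analysis}

Let $V(x):=\E[v_t\mid x_t=x]$ be the drift of Algorithm~\ref{algo}. The usual analysis fixes the comparator $x^*$ and expands
\begin{equation}\label{eq:usual}
\E\norm{x_{t+1}-x^*}^2=\E\norm{x_t-x^*}^2-2\eta\,\E\ip{V(x_t)}{x^*-x_t}+\eta^2\,\E\norm{v_t}^2 .
\end{equation}
There are two obstacles. First, $V$ is not a multiple of $\nabla f_r$, so convexity of $f_r$ says nothing about the middle term. Returning to finite differences would not help, since their variance is unbounded over the class. Second, the last term is of order $\eta^2d$.

For the first obstacle, we write $V$ as a mixture of the gradients of $x\mapsto\PP(f(x+ru)\le t)$ over levels $t$. This probability is jointly log-concave in the point and the level. We can therefore compare each level at $x$ with a suitable quantile at $y$.

\begin{lemma}\label{lm:drift}
Let $f$ be convex and bounded below, and let Assumption~\ref{asp} hold. For all $x,y\in\R^d$,
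\[
\frac{\nu}{r}\,\ip{V(x)}{y-x}\;\ge\;\frac1{96}\min\{f(x)-f^*,\nu\}-\big(f_r(y)-f^*\big).
\]
\end{lemma}

The smoothed loss appears only at the comparator $y$. Nothing is required of $f$ near $x$.

For the second obstacle, observe that choosing one of two Gaussian vectors multiplies the Gaussian density by at most two. By Talagrand's transport inequality, $v_t$ is then within distance $O(1)$ of a standard Gaussian vector $\xi_t$, although both have length about $\sqrt d$. We let the comparator follow $\xi_t$.

\begin{lemma}\label{lm:couple}
Let Assumption~\ref{asp} hold, with $f$ convex. The iterates can be constructed together with i.i.d.\ vectors $\xi_t\sim\cN(0,I_d)$ so that, for every $y\in\R^d$, the points $y_t=y+\eta\sum_{s<t}\xi_s$ satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E\ip{V(x_t)}{y_t-x_t}\le\frac{\norm y^2}{2\eta T}+\eta\log2 .
\]
\end{lemma}

Lemmas~\ref{lm:sim}, \ref{lm:drift} and~\ref{lm:couple} are proved in Appendix~\ref{app:upper}. The last two give the main bound.

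\begin{theorem}\label{thm:main}
Let $f:\R^d\to\R$ be convex and bounded below. Under Assumption~\ref{asp}, Algorithm~\ref{algo} satisfies, for every $y\in\R^d$,
\[
\E\min\{f(x_J)-f^*,\nu\}\le96\left[f_{\sqrt2r}(y)-f^*+\frac{\nu}{\sqrt T}\left(\frac{\norm y^2}{2r^2}+1\right)\right].
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lm:drift} holds for all pairs of points, so it applies to the dependent pair $(x_t,y_t)$. Since $y_t\sim\cN(y,\eta^2tI_d)$ and $\eta^2t\le r^2$,
\[
\E f_r(y_t)=f_{\sqrt{r^2+\eta^2t}}(y)\le f_{\sqrt2r}(y).
\]
Take expectations in Lemma~\ref{lm:drift}, average over $t$, and apply Lemma~\ref{lm:couple} with $\eta=r/\sqrt T$.
\end{proof}

\begin{corollary}[Query Complexity with One Flat Minimum]\label{cor:main}
Let $f\in\cF_d(R,\lambda,\epsilon)$. With comparisons at scale $\nu\ge\epsilon$, Algorithm~\ref{algo} with $r=c\lambda$ and $T=O(k^2\nu^2/\epsilon^2)$ returns an $\epsilon$-minimizer with probability at least $4/5$. Under either noise model of Lemma~\ref{lm:sim}, it returns an $\epsilon$-minimizer with probability at least $2/3$ from
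\[
O\big(k^2(1+\sigma^2/\epsilon^2)\big)
\]
function values. The implied constants are universal.
\end{corollary}

\begin{proof}
Take $y=x^*$, $\sqrt2r=\lambda/1000$ and $T=\lceil(10^9k\nu/\epsilon)^2\rceil$. Eq.~\eqref{eq:scale} gives $S(\sqrt2r)\le\epsilon/1000$. Since $\nu\ge\epsilon$ and $k\ge1$, Markov's inequality yields
\[
\PP\big(f(x_J)-f^*>\epsilon\big)\le96\left(10^{-3}+\frac{10^6k+1}{10^9k}\right)<\frac15 .
\]
For function values, set $\nu=\max\{\epsilon,8\sigma\}$. Model (a) uses $2T$ queries. In model (b), stop after $80T$ queries, which adds at most $1/10$ to the failure probability.
\end{proof}

\begin{remark}
The algorithm needs $O(d)$ memory and $O(d)$ arithmetic per iteration, and its stepsize does not use $R$. The term $\norm y^2/(2r^2)$ is the KL divergence between $\cN(y,r^2I_d)$ and $\cN(0,r^2I_d)$. Theorem~\ref{thm:main} thus balances the same two quantities as the PAC-Bayes bounds for flat minima \cite{neyshabur}.
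\end{remark}

\begin{remark}
The iterates follow $y_t$, which moves about $r\sqrt d$ away from $x^*$. They approach the optimal value without approaching $x^*$, so the proof relies on the problem being unconstrained.
\end{remark}

\section{Lower Bounds and the Necessity of Flatness}\label{sec:lower}

The two theorems of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $k_0$ such that, whenever $d\ge k\ge k_0$,
\[
c\,k^2\left(\frac{\sigma^2}{\epsilon^2}+\frac1{\log^2k}\right)\le T^*\le C\,k^2\left(\frac{\sigma^2}{\epsilon^2}+1\right).
\]
The lower bound holds for the subclass on which $S(s)\le\epsilon s^2/\lambda^2$ for all $s>0$. Its first term holds for infinitely differentiable functions with $\tr\nabla^2f\le2\epsilon/\lambda^2$ everywhere. The first term also holds for Bradley--Terry comparisons at scale $\nu$, with $\nu$ in place of $\sigma$.
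\end{theorem}

\begin{remark}
Let $\sigma\ge\epsilon$ and $d\ge\tau R^2/(2\epsilon)\ge k_0$. Consider convex functions whose minimizer satisfies $\norm{x^*}\le R$ and $S(s)\le\tau s^2/2$ for all $s$. Taking $\lambda^2=2\epsilon/\tau$ shows that their minimax complexity is
\[
\Theta\big(\tau^2R^4\sigma^2/\epsilon^4\big).
\]
The rate is the same for the smaller class of smooth convex functions with $\tr\nabla^2f\le\tau$ everywhere. With exact values, Theorem~\ref{thm:lower} shows that flatness of the minimizer alone cannot give a complexity linear in $k$.
\end{remark}

Theorem~\ref{thm:lower} concerns the hardest functions in a class. The next result applies to each function separately. The algorithm may know $f$ completely, and only its orientation is hidden.

\begin{theorem}\label{thm:converse}
Let $f:\R^d\to\R$ be convex and $G$-Lipschitz, with a minimizer $x^*$ of norm at most $R$. Let $Q$ be a uniformly random orthogonal matrix and let $\Delta>0$. Suppose that an algorithm makes $T$ exact queries to $x\mapsto f(Qx)$ and returns $\hat x$ with $\PP(f(Q\hat x)<f(0)-\Delta)\ge2/3$. Then, for every $0<\epsilon\le GR$,
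\[
S(\lambda)\le\epsilon\qquad\text{at}\qquad\lambda=\frac{\epsilon\Delta}{16\,G^2R\sqrt{T+1}} .
\]
\end{theorem}

When $\epsilon$ and $\Delta$ are constant fractions of $GR$, this says that $k=O(T+1)$. The Lipschitz condition alone gives only $k=O(d)$. Some dependence on $G$ is unavoidable: for a unit vector $a$, the function $G|\ip ax-1|$ can be minimized with two exact queries on a random line, however large $G$ is.

\begin{corollary}[Characterization of Dimension-Free Optimization]\label{cor:iff}
Let $\cF$ be a family of $1$-Lipschitz convex functions of arbitrary dimensions, closed under composition with orthogonal maps. Suppose that $\inf_{f\in\cF}(f(0)-f^*)>0$ and that each $f$ has a minimizer in the unit ball, with expected sharpness $S_f$. The following are equivalent, with success probability $2/3$ in (a) and (b).
\begin{itemize}
\item[(a)] For every $\epsilon>0$, a number of exact queries independent of the dimension suffices to find an $\epsilon$-minimizer of any $f\in\cF$.
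\item[(b)] The same holds for every $\epsilon>0$ and every level $\sigma\ge0$ of Gaussian noise.
\item[(c)] $\sup_{f\in\cF}S_f(\lambda)\to0$ as $\lambda\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:main} shows that (c) implies (b), and (a) is a case of (b). Assume (a). Let $2\Delta=\inf_f(f(0)-f^*)$, and take an algorithm for accuracy $\Delta/2$. It succeeds on every rotation of every $f\in\cF$, so Theorem~\ref{thm:converse} applies with the same $T$ and $\Delta$ for all $f$. This gives (c).
\end{proof}

\section{Conclusion}

For convex functions, the expected sharpness of one minimizer can replace the dimension in zeroth-order optimization. It determines the minimax complexity up to a constant when the noise level is at least the target accuracy. For rotation-invariant Lipschitz families, it also characterizes when a dimension-free bound exists. The upper bound extends the view of smoothing in \cite{source} from the bias of the update to its variance.

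A factor $\log^2k$ remains between our bounds for exact values, and we have not optimized the constants, which are large. We do not know the exact-value complexity when a Lipschitz gradient is assumed in addition to one flat minimizer. Lemma~\ref{lm:drift} uses convexity in an essential way, so the results do not apply directly to neural network losses.

\appendix

\section{Missing Proofs from Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Proposition~\ref{prop:glm}]
Let $z_i=\ip{a_i}{x^*}$. The assumption implies $\ell_i''(z_i+z)\le e^{|z|}\ell_i''(z_i)$. Integrating twice,
\[
\ell_i(z_i+z)-\ell_i(z_i)-\ell_i'(z_i)z\le\ell_i''(z_i)\,(e^{|z|}-1-|z|).
\]
Put $z=sZ$, with $Z\sim\cN(0,1)$ and $s=\lambda\norm{a_i}\le1$. The linear term has mean zero. The power series gives $e^{s|Z|}-1-s|Z|\le s^2(e^{|Z|}-1-|Z|)$, and
\[
\E[e^{|Z|}-1-|Z|]=2\sqrt e\,\PP(Z\le1)-1-\sqrt{2/\pi}<1 .
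\]
Averaging over $i$ gives $S(\lambda)\le\frac{\lambda^2}{N}\sum_i\ell_i''(z_i)\norm{a_i}^2=\lambda^2\tr\nabla^2f(x^*)$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}\label{app:upper}

We use two classical results.

\begin{fact}[Pr\'ekopa--Leindler \cite{prekopa}]\label{f:pl}
If measurable functions $h_0,h_1,h\ge0$ on $\R^n$ satisfy $h((a+a')/2)\ge\sqrt{h_0(a)h_1(a')}$ for all $a,a'$, then $\int h\ge(\int h_0\int h_1)^{1/2}$. Moreover, every marginal of a log-concave function is log-concave.
\end{fact}

\begin{fact}[Talagrand \cite{talagrand}]\label{f:t2}
Let $\gamma=\cN(0,I_d)$. For every probability measure $\pi$ on $\R^d$, an optimal quadratic coupling $(v,\xi)$ of $\pi$ and $\gamma$ satisfies $\E\norm{v-\xi}^2\le2\,\mathrm{KL}(\pi\|\gamma)$.
\end{fact}

Since $\Psi(-z)=1-\Psi(z)$, the law $\pi_x$ of $v_t$, given the past and $x_t=x$, has density
\begin{equation}\label{eq:density}
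\frac{d\pi_x}{d\gamma}(u)=2\,\E_{u'}\Psi\left(\frac{f(x+ru')-f(x+ru)}{\nu}\right)\le2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lm:drift}}

Subtract a constant so that $f^*=0$. We may assume that $f_r(y)<\infty$ and that $f$ is not constant, since otherwise the claim is trivial. Define
\[
P(z,t):=\PP(f(z+ru)\le t),\qquad p(t):=P(x,t).
\]
The set $\{(z,t,u):f(z+ru)\le t\}$ is convex, so $P$ is log-concave on $\R^d\times\R$ by Fact~\ref{f:pl}. It vanishes for $t<0$. For $t>0$ it lies in $(0,1)$, because $f$ is continuous, has infimum zero and is unbounded above. Hence, on $(0,\infty)$, the function $p$ is nondecreasing, locally Lipschitz, and differentiable outside a countable set. Differentiating the Gaussian density gives
\[
r\,\nabla_zP(x,t)=\E\big[u\,\mathbf 1\{f(x+ru)\le t\}\big].
\]

\textbf{Step 1: the drift as a mixture.}
Let $W$ be an independent variable with density $\psi$. Then $f(x+ru')-\nu W$ has density
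\[
\rho(t)=\frac1\nu\,\E\,\psi\left(\frac{f(x+ru')-t}{\nu}\right).
\]
The density in Eq.~\eqref{eq:density} equals $2\int\mathbf 1\{f(x+ru)\le t\}\rho(t)\,dt$. By Fubini's theorem,
\begin{equation}\label{eq:mixture}
V(x)=2r\int_0^\infty\nabla_zP(x,t)\,\rho(t)\,dt .
\end{equation}
From now on, $t>0$ is a point where $p$ is differentiable, and $p,p'$ are evaluated at $t$. Assumption~\ref{asp} gives $\rho(t)\le1/(4\nu)$ and $\rho(t)\ge(p(t)-p(t-\nu))/(8\nu)$. Log-concavity gives $p(t-\nu)\le p\,e^{-\nu p'/p}$. Since $1-e^{-a}\ge a/(1+a)$ for $a\ge0$, we obtain
\begin{equation}\label{eq:rho}
\frac{p\,p'}{8(p+\nu p')}\le\rho(t)\le\frac1{4\nu}.
\end{equation}

\textbf{Step 2: comparing a level with a quantile.}
The concave function $\log P$ is finite near $(x,t)$ and has all its partial derivatives there. It is therefore differentiable at $(x,t)$, and for every $t'$,
\[
\ip{\nabla_zP(x,t)}{y-x}\ge p\log\frac{P(y,t')}{p}+(t-t')\,p' .
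\]
Let $q(\alpha)=\inf\{s:P(y,s)\ge\alpha\}\ge0$ be the quantile function of $f(y+ru)$, and choose $t'=q((1+p)/2)$. Then $P(y,t')\ge(1+p)/2$. Using $\log a\ge1-1/a$,
\begin{equation}\label{eq:level}
\ip{\nabla_zP(x,t)}{y-x}\ge\left[\frac{p(1-p)}2+t\,p'\right]-q\left(\frac{1+p}2\right)p' .
\end{equation}

\textbf{Step 3: the negative term.}
By the upper bound in Eq.~\eqref{eq:rho} and the substitution $\alpha=(1+p(t))/2$,
\begin{equation}\label{eq:neg}
\int_0^\infty q\left(\frac{1+p}2\right)p'\rho\,dt\le\frac1{2\nu}\int_{1/2}^1q(\alpha)\,d\alpha\le\frac{f_r(y)}{2\nu}.
\end{equation}

\textbf{Step 4: the positive term.}
Let $\kappa=\min\{1,f(x)/\nu\}$. We claim that
\begin{equation}\label{eq:pos}
\int_0^\infty\left[\frac{p(1-p)}2+t\,p'\right]\rho\,dt\ge\frac{\kappa}{192}.
\end{equation}
The integrand is nonnegative, so we may assume $f(x)>0$. Then $f$ has a nonzero subgradient $g$ at $x$, and $f(x+ru)>f(x)$ whenever $\ip gu>0$. Thus $p(f(x))\le1/2$. For $t\ge f(x)$,
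\[
\frac{p(1-p)}2+t\,p'\ge\frac{\kappa(1-p)}2\,(p+\nu p').
\]
The factor $p+\nu p'$ cancels against the lower bound in Eq.~\eqref{eq:rho}. The integral in Eq.~\eqref{eq:pos} is therefore at least
\[
\frac\kappa{16}\int_{f(x)}^\infty p(1-p)\,p'\,dt\ge\frac\kappa{16}\int_{1/2}^1\alpha(1-\alpha)\,d\alpha=\frac\kappa{192}.
\]

Substituting Eqs.~\eqref{eq:level}--\eqref{eq:pos} into Eq.~\eqref{eq:mixture} gives $\ip{V(x)}{y-x}\ge r\kappa/96-rf_r(y)/\nu$. Multiplying by $\nu/r$ proves the lemma. \qed

\subsection{Proofs of Lemmas~\ref{lm:couple} and~\ref{lm:sim}}

\begin{proof}[Proof of Lemma~\ref{lm:couple}]
Eq.~\eqref{eq:density} gives $\mathrm{KL}(\pi_x\|\gamma)\le\log2$. By Fact~\ref{f:t2}, an optimal coupling $\Pi_x$ of $\pi_x$ and $\gamma$ has mean squared distance at most $2\log2$. The map $x\mapsto\pi_x$ is continuous in total variation, so $\Pi_x$ can be chosen measurably in $x$ \cite[Corollary~5.22]{villani}.

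Given the past, draw $(v_t,\xi_t)\sim\Pi_{x_t}$ and set $x_{t+1}=x_t+\eta v_t$. This process has the same law as the iterates of Algorithm~\ref{algo}. Given the past, $\xi_t$ has law $\gamma$, so the $\xi_t$ are i.i.d. Since
\[
x_{t+1}-y_{t+1}=x_t-y_t+\eta(v_t-\xi_t)
\]
and $v_t-\xi_t$ has conditional mean $V(x_t)$, we have
\[
\E\norm{x_{t+1}-y_{t+1}}^2\le\E\norm{x_t-y_t}^2-2\eta\,\E\ip{V(x_t)}{y_t-x_t}+2\eta^2\log2 .
\]
Sum over $t$, use $\norm{x_0-y_0}=\norm y$, and divide by $2\eta T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sim}]
Let $\delta=(f(y')-f(y))/\nu$. Querying both points and dividing the difference by $\nu$ gives $D=\delta-Z$, where $Z=(\zeta-\zeta')/\nu$.

(a) Draw $W$ uniformly from $[-2,2]$ and prefer $y$ if $W<D$. This has probability $\PP(Z+W<\delta)$. The variable $Z$ is symmetric, so $Z+W$ has the even density $\psi(t)=\frac14\PP(|Z-t|\le2)\le\frac14$. For $|t|\le1$, Chebyshev's inequality gives $\psi(t)\ge\frac14\PP(|Z|\le1)\ge\frac18$.

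(b) We produce a Bradley--Terry comparison by the two-coin method of \cite{barker}. Every sample $D$ has conditional mean $\delta$ and satisfies $|D-\delta|\le1/4$. Draw one sample $D_0$. Each later sample has $D-D_0+1/2\in[0,1]$. Using this number as a bias gives a coin whose conditional probability of heads is $\beta=\delta-D_0+1/2\in[0,1]$. Let $K=e^{1/2-D_0}$, so that $Ke^{-\beta}=e^{-\delta}$.

Repeat the following round until a point is preferred. With probability $1/(1+K)$, prefer $y$. Otherwise toss a Poisson$(1)$ number of coins, and prefer $y'$ if there are no heads. The probability of no heads is $e^{-\beta}$. Hence $y$ is eventually preferred with probability $1/(1+Ke^{-\beta})=1/(1+e^{-\delta})$. Each round stops with probability at least $1/e$ and uses at most one coin in expectation. The expected number of queries is at most $2+2e<8$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

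The upper bound in Theorem~\ref{thm:lower} is Corollary~\ref{cor:main}. For the lower bound, rescale so that $R=1$ and $\lambda^2=1/k$. We construct functions on $\R^n$ with $n\le k$, and extend them to $\R^d$ by ignoring the other coordinates. Noisy values can be simulated from exact ones, so it suffices to prove the two terms separately.

\subsection{Proof of Theorem~\ref{thm:lower}: Noisy Values}

Let $\varphi(z)=z^2-\sin z$. Then $1\le\varphi''\le3$, the minimizer of $\varphi$ lies in $(0,1/2)$, and $\min\varphi\le\varphi(1/2)<-1/5$. Moreover, $\varphi\ge0$ on $(-\infty,0]$. Set $n=\lfloor k/75\rfloor$ and $a=50\epsilon/n$. For $\theta\in\{\pm1\}^n$, define
\[
f^\theta(x)=a\sum_{j=1}^n\varphi(\theta_j\sqrt n\,x_j).
\]
Its minimizer has norm at most $1/2$, and $\tr\nabla^2f^\theta\le3an^2\le2\epsilon k$ everywhere. Gaussian integration by parts gives $S'(s)=s\,\E\tr\nabla^2f^\theta(x^*+su)$, so $S(s)\le\epsilon ks^2$ for all $s$.

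Call coordinate $j$ of the output wrong if $\theta_j\hat x_j\le0$. Each wrong coordinate adds at least $a/5$ to the gap, so an $\epsilon$-minimizer has at most $n/10$ of them. Suppose that an algorithm succeeds with probability $2/3$ for every $\theta$. Its expected fraction of wrong coordinates is then at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

If $\theta$ and $\theta'$ differ in one coordinate, then $|f^\theta-f^{\theta'}|\le2a$ everywhere. By the chain rule, the KL divergence between the two transcripts is at most $2Ta^2/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $a\sqrt T/\sigma$. For uniform $\theta$, each coordinate is thus wrong with probability at least $(1-a\sqrt T/\sigma)/2$. It follows that $a\sqrt T/\sigma\ge1/5$, that is,
\[
T\ge\left(\frac{n\sigma}{250\,\epsilon}\right)^2\ge c\,\frac{k^2\sigma^2}{\epsilon^2}.
\]
For Bradley--Terry comparisons, the logits under $\theta$ and $\theta'$ differ by at most $4a/\nu$. The KL divergence per comparison is at most $(4a/\nu)^2/8=2a^2/\nu^2$, and the same argument applies. \qed

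\subsection{Proof of Theorem~\ref{thm:lower}: Exact Values}

Call a law on $\R^n$ a \emph{Gaussian slice} if it has density proportional to $e^{-\norm a^2/2}\mathbf 1_K(a)$ on an affine subspace, where $K$ is a nonempty, relatively open, convex subset. Point masses are included.

\begin{fact}[Brascamp--Lieb \cite{bl}]\label{f:bl}
If a law has a log-concave density with respect to a Gaussian with identity covariance on an affine subspace, then its covariance is at most $I$.
\end{fact}

\begin{lemma}\label{lm:slice}
Let $a$ be a Gaussian slice with mean $\mu$.
\begin{itemize}
\item[(a)] For every event $B$ of positive probability, $\norm{\E[a\mid B]-\mu}^2\le2\log(1/\PP(B))$.
\item[(b)] Suppose that $Z=\ip xa$ is not constant. Let $p$ be its density and $L(z)=\log(\sup p/p(z))$. Then $\E e^{L(Z)/2}\le2$. Whenever $p(z)>0$, the section mean $\mu(z)=\E[a\mid Z=z]$ satisfies $\norm{\mu(z)-\mu}^2\le4L(z)+8\log2$.
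\end{itemize}
\end{lemma}

\begin{proof}
(a) Applying Fact~\ref{f:bl} to the exponential tilts of $a$ gives $\E e^{\ip h{a-\mu}}\le e^{\norm h^2/2}$. By Jensen's inequality, $e^{\ip h{\E[a\mid B]-\mu}}\le e^{\norm h^2/2}/\PP(B)$. Take $h=\E[a\mid B]-\mu$.

(b) By Fact~\ref{f:pl}, $\sqrt{p(z)p(z')}\le p((z+z')/2)$. Integrating over $z$ and taking the supremum over $z'$ gives $\E e^{L(Z)/2}\le2$. In particular, $\E L(Z)\le2\log2$.

Write the density of $a$ as $e^{-U}$. For all $a,a'$ and $h$,
\[
U\left(\frac{a+a'}2\right)\le\frac{U(a)+U(a')}2-\frac{\norm{a-a'}^2}8\le\frac{U(a)-\ip ha}2+\frac{U(a')+\ip h{a'}}2+\frac{\norm h^2}2 .
\]
Apply Fact~\ref{f:pl} to the parallel sections at $z$, $z'$ and $(z+z')/2$, and then Jensen's inequality within the first two. If the sections are points, use the last display directly. This gives
\[
p\left(\frac{z+z'}2\right)\ge\sqrt{p(z)p(z')}\,\exp\left(\frac{\ip h{\mu(z)-\mu(z')}}2-\frac{\norm h^2}2\right).
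\]
Choosing $h=(\mu(z)-\mu(z'))/2$ yields $\norm{\mu(z)-\mu(z')}^2\le4L(z)+4L(z')$. Average over $z'\sim p$ and apply Jensen's inequality once more.
\end{proof}

\begin{lemma}\label{lm:energy}
Let $a_1,\dots,a_m\sim\cN(0,I_n)$ be independent, with $m\ge2$, and let $M(x)=\max_i\ip{a_i}x$. If an algorithm makes $T$ exact queries to $M$ and returns a unit vector $w$, then
\[
\E\Big\langle\sum_ia_i,\,w\Big\rangle^2\le m+CT\log m .
\]
\end{lemma}

\begin{proof}
Fix the random seed of the algorithm. We use a more informative oracle. For a query $x$, let $N$ be the set of indices $i$ for which $Z_i=\ip{a_i}x$ is not determined by the linear equations revealed so far. The oracle reveals $Z=\max_{i\in N}Z_i$ and the maximizing index $I$. If $N$ is empty, it reveals nothing. The value $M(x)$ can be computed from this transcript.

By induction, the $a_i$ are independent Gaussian slices given the transcript. Indeed, the variables $Z_i$ with $i\in N$ are then independent and have densities. Observing $(I,Z)$ conditions $a_I$ on a hyperplane, conditions each other $a_i$ with $i\in N$ on an open halfspace, and preserves independence.

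Let $\delta_i$ be the change in the conditional mean of $a_i$ caused by one query. It is zero for $i\notin N$. We bound $\E\norm{\sum_i\delta_i}^2$ conditionally on the past. Let $L_i$ be the function of Lemma~\ref{lm:slice}(b) for $Z_i$. That lemma gives
\[
\E\norm{\delta_I}^2\le4\,\E\max_{i\in N}L_i(Z_i)+8\log2\le8\log(2m)+8\log2 .
\]
Next let $F_i$ be the distribution function of $Z_i$, and set $q_i=1-F_i(Z)$ and $\ell_i=-\log F_i(Z)\ge q_i$. For $i\in N\setminus\{I\}$, apply Lemma~\ref{lm:slice}(a) to the halfspace and to its complement:
\[
\norm{\delta_i}\le\min\left\{\sqrt{2\ell_i},\;\frac{q_i}{1-q_i}\sqrt{2\log(1/q_i)}\right\}\le C\left(\ell_i+\frac1m\right)\sqrt{\log m}.
\]
For the last inequality, use the first term if $q_i\ge1/2$. Otherwise use the second, together with the monotonicity of $q\sqrt{\log(1/q)}$ on $(0,1/2]$. If $q_i=0$, then $\delta_i=0$.

The product $\prod_{i\in N}F_i$ is the continuous distribution function of $Z$. Hence $\sum_{i\in N}\ell_i$ is a standard exponential variable, and we conclude that $\E\norm{\sum_i\delta_i}^2\le C\log m$.

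The conditional mean of $\sum_ia_i$ is a martingale that starts at zero. Its expected squared norm after $T$ queries is therefore at most $CT\log m$. Given the transcript, $w$ is fixed, and $\ip{\sum_ia_i}w$ has variance at most $m$ by independence and Fact~\ref{f:bl}. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of the exact-value bound]
Let $n=\lfloor k/1540\rfloor$, $m=\lfloor n/\log n\rfloor$ and $b=\frac14\sqrt{n/m}$. For large $k$ we have $2\le m\le n/4$. With $M$ as in Lemma~\ref{lm:energy}, define the convex function
\[
f(x)=4\epsilon\left[\big(1+M(x)/b\big)_+^2+(\norm x-1)_+^2\right].
\]
Let $A$ be the matrix with rows $a_i^\top$. Its singular values lie within $\sqrt m+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem~II.13]{ds}. For large $k$, they therefore lie in $[\sqrt n/4,2\sqrt n]$ on an event $\mathcal E$ of probability at least $3/4$.

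On $\mathcal E$, the least-norm solution $x^*$ of $Ax=-b\mathbf 1$ has $\norm{x^*}\le1$, so $f(x^*)=0=f^*$. Also $\norm{a_i}^2\le4n$. The expected maximum of the squares of $m$ standard normal variables is at most $4\log(\sqrt2m)\le6\log m$. Hence, for all $s>0$,
\[
S(s)\le4\epsilon s^2\left[\frac{\E_u\max_i\ip{a_i}u^2}{b^2}+n\right]\le4\epsilon s^2\,[384\,m\log m+n]\le\epsilon ks^2 .
\]
So $f$ belongs to the required subclass on $\mathcal E$.

A successful algorithm thus returns $\hat x$ with $f(\hat x)\le\epsilon$ with probability at least $\frac34\cdot\frac23=\frac12$. In that case $M(\hat x)\le-b/2$ and $\norm{\hat x}\le3/2$. The unit vector $w=-\hat x/\norm{\hat x}$, chosen arbitrarily if $\hat x=0$, then satisfies $\ip{\sum_ia_i}w\ge mb/3=\sqrt{mn}/12$. A query to $f$ can be answered with one query to $M$, so Lemma~\ref{lm:energy} gives
\[
\frac{mn}{288}\le m+CT\log m .
\]
For large $k$ this implies $T\ge c\,mn/\log m\ge c\,k^2/\log^2k$.
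\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{fact}[Gordon \cite{gordon}]\label{f:gordon}
Let $U\in\R^{d\times n}$ have independent standard Gaussian entries, and let $\Gamma\subset\R^d$ be a nonempty compact set of vectors of norm at most $G$. Then
\[
\E\min_{\norm z=1}\max_{g\in\Gamma}\ip g{Uz}\ge\E\max_{g\in\Gamma}\ip gu-G\sqrt n .
\]
\end{fact}

\begin{fact}\label{f:median}
If $h$ is an $L$-Lipschitz function of a standard Gaussian vector and $\PP(h\le a)\ge1/2$, then $\E h\le a+L$.
\end{fact}

Fact~\ref{f:median} holds because the variance of $h$ is at most $L^2$, by the Gaussian Poincar\'e inequality, and a mean lies within one standard deviation of every median.

\textbf{Step 1: the algorithm explores a random subspace.}
Let $n=\min\{T+1,d\}$ and let $U$ be as in Fact~\ref{f:gordon}. We claim that
\begin{equation}\label{eq:hit}
\PP\big(\exists z\in\R^n:\ f(Uz)<f(0)-\Delta\big)\ge2/3 .
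\end{equation}
This is clear if $n=d$. Otherwise, fix the seed of the algorithm and regard $\hat x$ as query number $T+1$. Apply Gram--Schmidt to the queries, adding a new direction by a fixed rule when a query lies in the current span. This gives orthonormal vectors $e_1,\dots,e_n$ such that query $j$ lies in the span of $e_1,\dots,e_j$.

By induction, $e_j$ is determined by $Qe_1,\dots,Qe_{j-1}$. Given these vectors, $Q$ is uniform among the orthogonal maps with those values. So $Qe_j$ is uniform on the unit sphere of their orthogonal complement. The span of $Qe_1,\dots,Qe_n$ therefore has the same law as the range of $U$. It contains $Q\hat x$, which proves Eq.~\eqref{eq:hit}.

\textbf{Step 2: the approximate subgradients have small Gaussian width.}
Define
\[
\Gamma=\{g\in\R^d:\ f(x)\ge f(0)-\Delta+\ip gx\ \text{ for all }x\}.
\]
This set is closed and contains a subgradient $g_0$ of $f$ at the origin. Its elements have norm at most $G$, because $f$ is $G$-Lipschitz.

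If $f(Uz)<f(0)-\Delta$, then $z\ne0$ and $\ip g{Uz}<0$ for all $g\in\Gamma$. The min-max in Fact~\ref{f:gordon} is thus negative with probability at least $2/3$. It is a $G$-Lipschitz function of $U$, so its mean is at most $G$ by Fact~\ref{f:median}. Let $H(u)=\max_{g\in\Gamma}\ip{g-g_0}u\ge0$. Fact~\ref{f:gordon} gives
\[
\E H(u)\le G(\sqrt n+1)\le2G\sqrt{T+1}.
\]
Set $s=\Delta/(4G\sqrt{T+1})$. By Markov's inequality, $sH(u)\le\Delta$ with probability at least $1/2$.

\textbf{Step 3: small width implies flatness.}
Fix $u$ with $sH(u)\le\Delta$. Let $x\mapsto\alpha+\ip gx$ be an affine minorant of $f$ that is tight at $su$. Then $\alpha\le f(0)$, so
\[
\theta:=\frac{\Delta}{\Delta+f(0)-\alpha}\in(0,1].
\]
Combine this minorant, with weight $\theta$, and the minorant $f(0)+\ip{g_0}x$, with weight $1-\theta$. The result has intercept $f(0)-\theta(f(0)-\alpha)\ge f(0)-\Delta$. Its slope $g_0+\theta(g-g_0)$ therefore belongs to $\Gamma$, and
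\[
s\ip{g-g_0}u\le\frac{sH(u)}\theta\le\Delta+f(0)-\alpha .
\]
Since $f(su)=\alpha+s\ip gu$, this says that $f(su)-s\ip{g_0}u\le f(0)+\Delta$.

The left side is a $2Gs$-Lipschitz function of $u$, and the inequality holds with probability at least $1/2$. Fact~\ref{f:median} gives
\[
f_s(0)\le f(0)+\Delta+2Gs\le f(0)+\tfrac32\Delta .
\]
The Lipschitz condition gives $f_s(x^*)\le f_s(0)+GR$, and the hypothesis gives $\Delta<f(0)-f^*\le GR$. Hence $S(s)\le4GR$. Finally, $\lambda/s=\epsilon/(4GR)\le1$, so Eq.~\eqref{eq:scale} yields $S(\lambda)\le\epsilon$. \qed

\end{document}
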